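# On the Parametric Problem in Time Optimal Control of the Wave Equation and its Reduction to a Monotone Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Wachsmuth treat regularized time optimal control of the wave equation through a family of convex problems parameterized by the horizon. A short proof is given of their theorem that state, control and adjoint state are Bouligand differentiable in the horizon, and of their formulas for the derivatives of the value functional. As in their work, the regularization parameter is fixed, the initial state lies in $(H^2\cap H^1_0)\times H^1_0$, and the target lies in $H^1_0\times L^2$. The sensitivity system in their 2012 report lacks a weight, which is supplied here and shown by an example to be necessary. The proof rests on one strongly monotone equation for the initial adjoint state. The same reduction gives local superlinear convergence of their semi-smooth Newton method for a fixed horizon.

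**Keywords.** Wave equation, time optimal control, Bouligand derivative, monotone operator, semi-smooth Newton method.

## 1 Introduction

Our starting point is the problem of steering a wave to a given state in least time,

$$
(\tilde P)\qquad
\begin{cases}
\min \tau \quad\text{subject to } \tau\ge 0,\\
y_{tt}-\Delta y=\chi_\omega u \text{ in }(0,\tau)\times\Omega,\qquad y=0\text{ on }(0,\tau)\times\partial\Omega,\\
(y,y_t)(0)=\mathbf y_0,\qquad (y,y_t)(\tau)=\mathbf z,\\
\|u(t)\|_{L^2(\omega)}\le\gamma \text{ for a.e. } t\in(0,\tau).
\end{cases}
$$

The domain $\Omega\subset\mathbb R^n$ is bounded and of class $C^2$, the set $\omega\subset\Omega$ is measurable, $\chi_\omega$ is extension by zero, and $\gamma>0$. The data $\mathbf y_0,\mathbf z$ belong to $H^1_0(\Omega)\times L^2(\Omega)$.

Kunisch and Wachsmuth [6] regularize $(\tilde P)$ by adding a control cost and penalizing the terminal condition. In [5] they freeze $\tau$, which leaves a convex problem $(P^\tau_\varepsilon)$. Their central result, Theorem 3.6, states that for $\mathbf y_0\in(H^2\cap H^1_0)\times H^1_0$ its solution is Bouligand differentiable in $\tau$. From this they obtain the derivatives of the value functional (Theorem 3.8). They also show that a semi-smooth Newton method for $(P^\tau_\varepsilon)$ converges locally superlinearly (Theorem 4.6). We prove these three results in the same spaces and with no additional hypotheses.

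One correction is unavoidable. The variational inequality in the sensitivity system [5, (3.9)] needs a weight that accounts for the curvature of the control constraint; see Remark 3.3 and Example 3.4. This comment, like all numbers quoted from [5], refers to the report of May 2012. We make no statement about the text of the journal version.

The proof of Theorem 3.6 in [5] first establishes uniform bounds and Lipschitz dependence on $\tau$. It then shows continuity of the projection from $C^1$ to $H^1$ in time, continuity of the solution in stronger norms, and Bouligand differentiability of the projection in function space. It ends with coupled remainder estimates for the three unknowns. Two observations make these steps unnecessary.

First, in unscaled time the optimality system is a single equation

$$
\eta+\int_0^\tau C(s)^*P_U\big(C(s)\eta\big)\,ds=b(\tau)
$$

for the initial adjoint state. Here $P_U$ is the projection onto a ball, $b$ is continuously differentiable, and the integrand does not depend on $\tau$. The left side is the identity plus a monotone map, so the error of any trial solution is bounded by its residual. It is therefore enough to insert the expected first order expansion.

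Second, the equation for the difference quotients of the state can be arranged so that its source term contains only the unperturbed state. Higher regularity is then needed at one value of $\tau$, and its dependence on $\tau$ plays no role.

The ingredients are known. Describing time optimal controls by the initial adjoint state goes back at least to Neustadt [7]. For fixed $\tau$, the equation above is the optimality condition of the Fenchel dual problem. This condition and the residual bound are used for Newton methods by D. Wachsmuth [11, Lemmas 2.8 and 5.5], who also lists earlier sources. Lemma 2.2 is Zarantonello's argument [12]. Differentiating an implicit function through a Lipschitz invertible approximation is in the spirit of Robinson [8]. General sensitivity theorems based on second order epi-differentiability are given in [1, 3], but are not needed here. A related value function for parabolic equations is differentiated in [2].

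Our contribution is the use of the two observations to prove Theorem 3.1, together with the corrected system. The computation for the value functional follows [5]. Section 4 is the standard semi-smooth argument [4, 10, 11], which becomes brief in the present setting.

Section 2 derives the reduced equation, Section 3 treats the dependence on $\tau$, and Section 4 the Newton method.

## 2 Preliminaries

### 2.1 The wave equation in abstract form

Let $I=(0,1)$, $E=L^2(\omega)$ and $\mathcal U=L^2(I;E)$. The norm and inner product of $E$ are written $|\cdot|$ and $(\cdot,\cdot)$. Over $\Omega$ we use the spaces

$$
\mathbf Y^0=L^2\times H^{-1},\quad \mathbf Y^1=H^1_0\times L^2,\quad \mathbf Y^2=(H^2\cap H^1_0)\times H^1_0,\quad \mathbf P^1=L^2\times H^1_0,
$$

where $H^1_0$ carries the norm $\|\nabla\cdot\|_{L^2}$ and $H^{-1}$ the dual norm. The duality between $\mathbf Y^0$ and $\mathbf P^1$ is denoted by $\langle\cdot,\cdot\rangle$. With $\Delta$ the Dirichlet Laplacian, extended by duality where necessary, put

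$$
\mathbf A=\begin{pmatrix}0&\mathrm{id}\\ \Delta&0\end{pmatrix},\quad
\mathbf A^*=\begin{pmatrix}0&\Delta\\ \mathrm{id}&0\end{pmatrix},\quad
\mathbf B=\begin{pmatrix}0\\ \chi_\omega\end{pmatrix},\quad
\mathbf R=\begin{pmatrix}\mathrm{id}&0\\0&(-\Delta)^{-1}\end{pmatrix}.
$$

Then $\mathbf B\in\mathcal L(E,\mathbf Y^1)$ and $\mathbf B^*\mathbf p=\mathbf p_2|_\omega$. The operator $\mathbf R:\mathbf Y^0\to\mathbf P^1$ is the Riesz isomorphism, and $\mathbf A^*\mathbf R=-\mathbf R\mathbf A$.

We use the following classical facts, see e.g. [9, Chapters 3 and 4]. For $k=0,1$, the operator $\mathbf A$ with domain $\mathbf Y^{k+1}$ generates a strongly continuous unitary group $S(s)$ on $\mathbf Y^k$, and the two groups agree on $\mathbf Y^1$. For $\mathbf a\in\mathbf Y^k$ and $\mathbf f\in L^1(I;\mathbf Y^k)$, the equation

$$
\partial_t\mathbf y=\tau\mathbf A\mathbf y+\mathbf f,\qquad \mathbf y(0)=\mathbf a \tag{2.1}
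$$

has exactly one weak solution in $C(\bar I;\mathbf Y^k)$, namely

$$
\mathbf y(t)=S(\tau t)\mathbf a+\int_0^tS(\tau(t-r))\mathbf f(r)\,dr. \tag{2.2}
$$

**Lemma 2.1.** *(a) For $k=0,1$, the solution of (2.1) depends continuously in $C(\bar I;\mathbf Y^k)$ on $(\tau,\mathbf a,\mathbf f)\in\mathbb R\times\mathbf Y^k\times L^1(I;\mathbf Y^k)$.*

*(b) If $\mathbf a\in\mathbf Y^2$ and $\mathbf f:\bar I\to\mathbf Y^1$ is Lipschitz continuous, then $\partial_t\mathbf y\in L^\infty(I;\mathbf Y^1)$.*

*Proof.* (a) We have $\|\mathbf y(t)\|\le\|\mathbf a\|+\|\mathbf f\|_{L^1}$ for every $\tau$, so it suffices to vary $\tau$ alone. Replacing $\tau$ by $\theta$ changes $\mathbf y(t)$ by at most $m(\mathbf a)+\int_I m(\mathbf f(r))\,dr$, where

$$
m(\mathbf x)=\sup_{|s|\le|\theta-\tau|}\|S(s)\mathbf x-\mathbf x\|\le2\|\mathbf x\|.
$$

This bound tends to zero as $\theta\to\tau$, by strong continuity and dominated convergence.

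(b) Write the integral in (2.2) as $\int_0^tS(\tau r)\mathbf f(t-r)\,dr$. This shows that $\mathbf y$ is Lipschitz continuous in the Hilbert space $\mathbf Y^1$, with constant at most $|\tau|\,\|\mathbf A\mathbf a\|+\sup\|\mathbf f\|+\operatorname{Lip}\mathbf f$. □

Since $\mathbf A^*\mathbf R=-\mathbf R\mathbf A$, the solutions in $C(\bar I;\mathbf P^1)$ of the adjoint equation $-\partial_t\mathbf p=\tau\mathbf A^*\mathbf p$ are the functions $\mathbf p(t)=\mathbf RS(\tau t)\eta$ with $\eta\in\mathbf Y^0$. For such $\mathbf p$ and for $\mathbf a=0$, formula (2.2) and unitarity give

$$
\langle\mathbf y(1),\mathbf p(1)\rangle=\int_I\langle\mathbf f,\mathbf p\rangle\,dt. \tag{2.3}
$$

### 2.2 The projection onto the admissible set

Let $U=\{v\in E:|v|\le\gamma\}$ and $U_{ad}=\{u\in\mathcal U:u(t)\in U\text{ a.e.}\}$. Like every projection onto a closed convex set, $P_U$ is monotone and nonexpansive. Maps on $E$ act on functions of $t$ pointwise, and in this sense $P_U$ is also the projection of $\mathcal U$ onto $U_{ad}$.

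The projection has two smooth branches, $G_1(v)=v$ for $|v|\le\gamma$ and $G_2(v)=\gamma v/|v|$ for $|v|\ge\gamma$. If $|v|=\gamma$ and $\sigma>0$ is small, then $v+\sigma h$ lies in the first region when $(v,h)<0$, and in the second otherwise. Hence the directional derivative exists and equals

$$
P_U'(v;h)=
\begin{cases}
h&\text{if }|v|<\gamma,\text{ or }|v|=\gamma\text{ and }(v,h)<0,\\[1mm]
G_2'(v)h=\dfrac{\gamma}{|v|}\Big(h-\dfrac{(v,h)}{|v|^2}v\Big)&\text{otherwise.}
\end{cases} \tag{2.4}
$$

The map $P_U'(v;\cdot)$ is monotone and nonexpansive, because the difference quotients are. If $v\in\mathcal U$ and $h_\sigma\to h$ in $\mathcal U$ as $\sigma\to0^+$, then

$$
\frac{P_U(v+\sigma h_\sigma)-P_U(v)}{\sigma}\to P_U'(v;h)\quad\text{in }\mathcal U. \tag{2.5}
$$

Indeed, replacing $h_\sigma$ by $h$ changes the quotient by at most $\|h_\sigma-h\|_{\mathcal U}$. The resulting quotient converges pointwise and is dominated by $|h(t)|$.

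### 2.3 The regularized problems and a reduced equation

From now on $\varepsilon>0$ and $\mathbf y_0,\mathbf z\in\mathbf Y^1$ are fixed. For $\tau>0$, the parametric problem of [5] is

$$
(P^\tau_\varepsilon)\qquad
\begin{cases}
\displaystyle\min_{u\in U_{ad}}\ \tau\Big(1+\frac\varepsilon2\|u\|_{\mathcal U}^2\Big)+\frac1{2\varepsilon}\|\mathbf y(1)-\mathbf z\|^2_{\mathbf Y^0}\\[2mm]
\text{subject to }\ \partial_t\mathbf y=\tau(\mathbf A\mathbf y+\mathbf Bu),\quad\mathbf y(0)=\mathbf y_0.
\end{cases}
$$

The adjoint state $\mathbf p(u)$ is the solution of the adjoint equation with $\mathbf p(1)=\varepsilon^{-1}\mathbf R(\mathbf y(1)-\mathbf z)$. Define

$$
C(s)=-\tfrac1\varepsilon\mathbf B^*\mathbf RS(s)\in\mathcal L(\mathbf Y^0,E),\qquad b(\tau)=\tfrac1\varepsilon\big(\mathbf y_0-S(-\tau)\mathbf z\big).
$$

The Hilbert space adjoint of $C(s)$ is $C(s)^*=-\varepsilon^{-1}S(-s)\mathbf B$. Both families are uniformly bounded and strongly continuous. Since $\mathbf z\in\mathbf Y^1$, we have $b\in C^1(\mathbb R;\mathbf Y^0)$.

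For given $\tau$, let $L:\mathbf Y^0\to\mathcal U$ be the operator $(L\eta)(t)=C(\tau t)\eta$. It is also bounded into $C(\bar I;E)$, and $L^*u=\int_IC(\tau t)^*u(t)\,dt$. By (2.2) we have $\mathbf p(u)(t)=\mathbf RS(\tau t)\eta(u)$, where

$$
\eta(u):=\tfrac1\varepsilon S(-\tau)(\mathbf y(1)-\mathbf z)=b(\tau)-\tau L^*u. \tag{2.6}
$$

We also set $w(u):=-\varepsilon^{-1}\mathbf B^*\mathbf p(u)=L\eta(u)$ and $\kappa:=1+\tau\|L\|^2$.

**Lemma 2.2.** *If $Q:\mathcal U\to\mathcal U$ is monotone and nonexpansive, then $M(\eta)=\eta+\tau L^*Q(L\eta)$ is a bijection of $\mathbf Y^0$ with nonexpansive inverse.*

*Proof.* The map $M$ has Lipschitz constant $\kappa$ and satisfies $(M(\eta)-M(\zeta),\eta-\zeta)_{\mathbf Y^0}\ge\|\eta-\zeta\|^2$. Thus $\|M(\eta)-M(\zeta)\|\ge\|\eta-\zeta\|$. For $g\in\mathbf Y^0$, expanding the square shows that $\eta\mapsto\eta-\kappa^{-2}(M(\eta)-g)$ is a contraction with constant $(1-\kappa^{-2})^{1/2}$. Its fixed point solves $M(\eta)=g$. □

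The substitution $s=\tau t$ gives two expressions for the map on which our analysis is based:

$$
\Phi(\tau,\eta):=\eta+\tau L^*P_U(L\eta)-b(\tau)=\eta+\int_0^\tau C(s)^*P_U(C(s)\eta)\,ds-b(\tau). \tag{2.7}
$$

**Proposition 2.3.** *For every $\tau>0$, the map $\Phi(\tau,\cdot)$ has a unique zero $\eta_\tau$, and*

$$
\|\eta-\eta_\tau\|_{\mathbf Y^0}\le\|\Phi(\tau,\eta)\|_{\mathbf Y^0}\qquad\text{for all }\eta\in\mathbf Y^0. \tag{2.8}
$$

*The unique solution of $(P^\tau_\varepsilon)$ is $u_\tau=P_U(w_\tau)$ with $w_\tau=L\eta_\tau$, and its adjoint state is $\mathbf p_\tau(t)=\mathbf RS(\tau t)\eta_\tau$. Moreover $\eta_\tau\in\mathbf Y^1$, and $u_\tau:\bar I\to E$ is Lipschitz continuous.*

*Proof.* The first assertion is Lemma 2.2 with $Q=P_U$. By (2.6), the cost equals $\tau+\frac\varepsilon2\big(\tau\|u\|_{\mathcal U}^2+\|\eta(u)\|_{\mathbf Y^0}^2\big)$. It is convex with gradient $\varepsilon\tau(u-L\eta(u))$, so $u$ is optimal if and only if $u=P_U(L\eta(u))$. In that case (2.6) gives $\Phi(\tau,\eta(u))=0$, and hence $\eta(u)=\eta_\tau$. Conversely, $u=P_U(L\eta_\tau)$ satisfies $\eta(u)=\eta_\tau$ and is therefore optimal.

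The optimal state $\mathbf y_\tau$ lies in $C(\bar I;\mathbf Y^1)$, so $\eta_\tau\in\mathbf Y^1$ by (2.6). Consequently $w_\tau\in C^1(\bar I;E)$, and $P_U(w_\tau)$ is Lipschitz continuous. □

## 3 Sensitivity analysis with respect to the horizon

As in [5, Section 3], we now require

$$
\mathbf y_0\in\mathbf Y^2. \tag{H}
$$

No controllability assumption is made. A map $f$ is Bouligand differentiable at $\tau$ if $f(\tau+\delta\tau)=f(\tau)+f'(\tau;\delta\tau)+o(|\delta\tau|)$ with $f'(\tau;\cdot)$ positively homogeneous. The real line has only two unit directions, so this is equivalent to the existence of the directional derivatives.

**Theorem 3.1.** *Under (H), the map $\tau\mapsto(\mathbf y_\tau,u_\tau,\mathbf p_\tau)$ is Bouligand differentiable on $(0,\infty)$ with values in $C(\bar I;\mathbf Y^1)\times\mathcal U\times C(\bar I;\mathbf P^1)$. For each $\delta\tau\in\mathbb R$, the system*

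$$
\begin{cases}
\partial_t\dot{\mathbf y}=\tau(\mathbf A\dot{\mathbf y}+\mathbf B\dot u)+\delta\tau(\mathbf A\mathbf y_\tau+\mathbf Bu_\tau),&\dot{\mathbf y}(0)=0,\\
-\partial_t\dot{\mathbf p}=\tau\mathbf A^*\dot{\mathbf p}+\delta\tau\,\mathbf A^*\mathbf p_\tau,&\dot{\mathbf p}(1)=\varepsilon^{-1}\mathbf R\dot{\mathbf y}(1),\\
\dot u=P_U'\big(w_\tau;-\varepsilon^{-1}\mathbf B^*\dot{\mathbf p}\big)
\end{cases} \tag{3.1}
$$

*has exactly one solution in this space, and this solution is the derivative in direction $\delta\tau$.*

*Proof.* Fix $\tau$ and $\delta\tau$, and let $\theta=\tau+\sigma\,\delta\tau$ with $\sigma\to0^+$. For any quantity $x$ depending on the horizon, write $x^\sigma=(x_\theta-x_\tau)/\sigma$. The operator $L$ always belongs to the fixed value $\tau$.

*Step 1: the reduced equation.* By Lemma 2.2 with $Q=P_U'(w_\tau;\cdot)$, there is $\dot\eta\in\mathbf Y^0$ such that

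$$
\dot\eta+\tau L^*P_U'(w_\tau;L\dot\eta)+\delta\tau\,C(\tau)^*u_\tau(1)-\delta\tau\,b'(\tau)=0. \tag{3.2}
$$

We evaluate $\Phi(\theta,\cdot)$ at $\eta_\tau+\sigma\dot\eta$, split the integral in (2.7) at $s=\tau$, and subtract $\Phi(\tau,\eta_\tau)=0$. This gives

$$
\begin{aligned}
\frac{\Phi(\theta,\eta_\tau+\sigma\dot\eta)}\sigma
={}&\dot\eta+\tau L^*\frac{P_U(w_\tau+\sigma L\dot\eta)-P_U(w_\tau)}\sigma\\
&+\frac1\sigma\int_\tau^\theta C(s)^*P_U\big(C(s)(\eta_\tau+\sigma\dot\eta)\big)\,ds-\frac{b(\theta)-b(\tau)}\sigma .
\end{aligned}
$$

The four terms converge in $\mathbf Y^0$ to the four terms of (3.2). For the second this is (2.5), and for the third it follows from continuity of the integrand in $(s,\sigma)$. Now (2.8), applied at the horizon $\theta$, yields

$$
\|\eta^\sigma-\dot\eta\|_{\mathbf Y^0}\le\sigma^{-1}\|\Phi(\theta,\eta_\tau+\sigma\dot\eta)\|_{\mathbf Y^0}\to0.
$$

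*Step 2: adjoint state and control.* The difference quotients of $\mathbf q_\tau(t)=S(\tau t)\eta_\tau$ satisfy

$$
\partial_t\mathbf q^\sigma=\theta\mathbf A\mathbf q^\sigma+\delta\tau\,\mathbf A\mathbf q_\tau,\qquad\mathbf q^\sigma(0)=\eta^\sigma.
$$

Here $\mathbf A\mathbf q_\tau\in C(\bar I;\mathbf Y^0)$, since $\eta_\tau\in\mathbf Y^1$. By Lemma 2.1(a), $\mathbf q^\sigma$ converges in $C(\bar I;\mathbf Y^0)$ to the solution $\dot{\mathbf q}$ of the same equation with $(\tau,\dot\eta)$ in place of $(\theta,\eta^\sigma)$. Hence $\mathbf p^\sigma\to\dot{\mathbf p}:=\mathbf R\dot{\mathbf q}$ in $C(\bar I;\mathbf P^1)$, and $\dot{\mathbf p}$ solves the second differential equation in (3.1). Since $u_\theta=P_U(w_\tau-\sigma\varepsilon^{-1}\mathbf B^*\mathbf p^\sigma)$, (2.5) shows that $u^\sigma\to\dot u$ in $\mathcal U$, with $\dot u$ as in (3.1).

*Step 3: the state.* Subtracting the state equations gives

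$$
\partial_t\mathbf y^\sigma=\theta\mathbf A\mathbf y^\sigma+\theta\mathbf Bu^\sigma+\delta\tau(\mathbf A\mathbf y_\tau+\mathbf Bu_\tau),\qquad\mathbf y^\sigma(0)=0.
$$

The function $\mathbf A\mathbf y_\tau+\mathbf Bu_\tau=\tau^{-1}\partial_t\mathbf y_\tau$ does not depend on $\sigma$. It lies in $L^\infty(I;\mathbf Y^1)$ by Lemma 2.1(b), because (H) holds and $u_\tau$ is Lipschitz continuous. Also $\theta\mathbf Bu^\sigma\to\tau\mathbf B\dot u$ in $L^2(I;\mathbf Y^1)$. By Lemma 2.1(a), $\mathbf y^\sigma$ converges in $C(\bar I;\mathbf Y^1)$ to the solution $\dot{\mathbf y}$ of the first line of (3.1). The terminal condition for $\dot{\mathbf p}$ is the limit of $\mathbf p^\sigma(1)=\varepsilon^{-1}\mathbf R\mathbf y^\sigma(1)$.

*Step 4: uniqueness.* Let $(\mathbf y,u,\mathbf p)$ be the difference of two solutions of (3.1). The terms containing $\delta\tau$ cancel, so (2.3) and the monotonicity of $P_U'(w_\tau;\cdot)$ give

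$$
\varepsilon^{-1}\|\mathbf y(1)\|_{\mathbf Y^0}^2=\langle\mathbf y(1),\mathbf p(1)\rangle=\tau(u,\mathbf B^*\mathbf p)_{\mathcal U}\le0.
$$

Thus $\mathbf p(1)=0$, and in turn $\mathbf p=0$, $u=0$ and $\mathbf y=0$. □

Let $\mathcal V(\tau)$ be the optimal value of $(P^\tau_\varepsilon)$.

**Theorem 3.2.** *Under (H), we have $\mathcal V\in C^1(0,\infty)$ and*

$$
\mathcal V'(\tau)=1+\frac\varepsilon2\|u_\tau\|^2_{\mathcal U}+\int_I\langle\mathbf A\mathbf y_\tau+\mathbf Bu_\tau,\mathbf p_\tau\rangle\,dt. \tag{3.3}
$$

*The function $\mathcal V'$ is directionally differentiable. In terms of the solution of (3.1),*

$$
\mathcal V''(\tau;\delta\tau)=\int_I\Big(\langle\mathbf A\mathbf y_\tau+\mathbf Bu_\tau,\dot{\mathbf p}\rangle+\langle\mathbf A\dot{\mathbf y},\mathbf p_\tau\rangle\Big)\,dt. \tag{3.4}
$$

*Proof.* The vector $P_U(v)-v$ vanishes for $|v|\le\gamma$. For $|v|>\gamma$ it is parallel to $v$, and hence orthogonal to $P_U'(v;h)$ by (2.4). Since $\varepsilon u_\tau+\mathbf B^*\mathbf p_\tau=\varepsilon(P_U(w_\tau)-w_\tau)$, it follows that

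$$
(\varepsilon u_\tau+\mathbf B^*\mathbf p_\tau,\dot u)_{\mathcal U}=0. \tag{3.5}
$$

By Theorem 3.1, the derivative of $\mathcal V$ in direction $\delta\tau$ is

$$
\delta\tau\Big(1+\frac\varepsilon2\|u_\tau\|_{\mathcal U}^2\Big)+\tau\varepsilon(u_\tau,\dot u)_{\mathcal U}+\langle\dot{\mathbf y}(1),\mathbf p_\tau(1)\rangle .
$$

Apply (2.3) to the last term, with $\mathbf f=\tau\mathbf B\dot u+\delta\tau(\mathbf A\mathbf y_\tau+\mathbf Bu_\tau)$. The terms containing $\dot u$ cancel by (3.5), and what remains is $\delta\tau$ times the right side of (3.3). So the two one-sided derivatives agree and (3.3) holds.

Since $\mathbf A\in\mathcal L(\mathbf Y^1,\mathbf Y^0)$, the right side of (3.3) is a continuous quadratic function on the space of Theorem 3.1. Hence $\mathcal V'$ has both one-sided derivatives at every $\tau>0$, and in particular it is continuous. The product rule and (3.5) give (3.4). □

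The equation $\mathcal V'(\tau)=0$ is thus the transversality condition in [5, (2.5)].

**Remark 3.3.** Let $T(v)$ be the cone $E$, $\{h:(v,h)\le0\}$ or $\{h:(v,h)=0\}$, according as $|v|<\gamma$, $|v|=\gamma$ or $|v|>\gamma$. Put $\mu(v)=\max(1,|v|/\gamma)$. Formula (2.4) says that $\mu(v)P_U'(v;h)=P_{T(v)}h$. The last line of (3.1) is therefore equivalent to requiring, almost everywhere on $I$,

$$
\dot u\in T(w_\tau),\qquad\big(\varepsilon\,\mu(w_\tau)\,\dot u+\mathbf B^*\dot{\mathbf p},\,h-\dot u\big)\ge0\quad\text{for all }h\in T(w_\tau). \tag{3.6}
$$

System (3.9) of [5] has $1$ in place of $\mu(w_\tau)$, and, by an evident misprint, $\mathbf A\mathbf p_\tau$ in place of $\mathbf A^*\mathbf p_\tau$. Otherwise it agrees with (3.1). Proposition 3.4 of [5] contains the correct formula (2.4), but the factor is lost when $P_U'(v;\cdot)$ is afterwards identified with $P_{T(v)}$. The following example, which is not used in any proof, shows that the weight cannot be dropped.

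**Example 3.4.** Let $\omega=\Omega$ be the unit disk. Choose orthonormal Dirichlet eigenfunctions $\phi_1,\phi_2$ of $-\Delta$ with a common eigenvalue $\lambda^2$, and set

$$
e(s)=\cos(\lambda s)\phi_1+\sin(\lambda s)\phi_2,\qquad\eta=2\varepsilon\gamma\,(e'(0),e''(0)).
$$

Then $C(s)\eta=2\gamma e(s)$. Fix $\tau>0$, take $\mathbf z=0$, and define $\mathbf y_0$ by the equation $\Phi(\tau,\eta)=0$. Both components of $\mathbf y_0$ lie in the span of $\phi_1,\phi_2$, so (H) holds. We have $\eta_\tau=\eta$, $w_\tau(t)=2\gamma e(\tau t)$ and $\mu(w_\tau)\equiv2$.

For $\delta\tau=1$, Step 2 and (2.2) give $\dot{\mathbf q}(t)=S(\tau t)(\dot\eta+t\mathbf A\eta)$. Hence $\dot w:=-\varepsilon^{-1}\mathbf B^*\dot{\mathbf p}$ satisfies

$$
(\dot w(t),e'(\tau t))=(C(\tau t)\dot\eta,e'(\tau t))+2\gamma\lambda^2t.
$$

The first term on the right is a trigonometric polynomial in $t$, so the sum does not vanish identically on $I$. As $e'(s)\perp e(s)$, we conclude that $P_{T(w_\tau)}\dot w\ne0$ in $\mathcal U$. The derivative of the control is $\dot u=\frac12P_{T(w_\tau)}\dot w$, whereas (3.6) without the weight would require $\dot u=P_{T(w_\tau)}\dot w$.

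## 4 Semi-smooth Newton method for $(P^\tau_\varepsilon)$

Here $\tau>0$ is fixed and (H) is not needed. By the proof of Proposition 2.3, $u_\tau$ is the only zero of

$$
\mathcal F(u)=u-P_U(w(u)),\qquad w(u)=Lb(\tau)-\tau LL^*u.
$$

Set $DP_U(v)=G_1'(v)$ for $|v|\le\gamma$ and $DP_U(v)=G_2'(v)$ for $|v|>\gamma$. In both cases this is an orthogonal projection multiplied by a number in $(0,1]$. The Newton iteration is

$$
D\mathcal F(u_k)(u_{k+1}-u_k)=-\mathcal F(u_k),\qquad D\mathcal F(u)=\mathrm{id}+\tau\,DP_U(w(u))\,LL^*. \tag{4.1}
$$

Since $P_U$ is odd and $DP_U$ is even, this is the iteration defined by [5, (4.1)–(4.3)].

**Lemma 4.1.** *Let $\rho(v,h)=P_U(v+h)-P_U(v)-DP_U(v+h)h$. For every $v\in C(\bar I;E)$ we have $\|\rho(v,h)\|_{\mathcal U}=o(\|h\|_{C(\bar I;E)})$ as $h\to0$ in $C(\bar I;E)$.*

*Proof.* We use the usual argument for piecewise smooth maps, cf. [10, Section 2.5.3] and [11, Lemma 6.2]. Take first $v,h\in E$ with $h$ small, and let $G_i$ be the branch selected at $v+h$. Then $G_i(v)=P_U(v)$, because either the same branch is selected at $v$, or $|v|=\gamma$ and the branches agree there. As $G_i$ is $C^1$ near $v$,

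$$
\rho(v,h)=G_i(v+h)-G_i(v)-G_i'(v+h)h=o(|h|).
$$

Moreover $|\rho(v,h)|\le2|h|$ for all $v,h\in E$.

Now let $v\in C(\bar I;E)$ and $0\ne h_j\to0$ in $C(\bar I;E)$. The functions $|\rho(v(t),h_j(t))|/\|h_j\|_{C(\bar I;E)}$ are bounded by $2$ and tend to zero pointwise. Hence they tend to zero in $L^2(I)$. □

**Theorem 4.2.** *For every $u\in\mathcal U$, the operator $D\mathcal F(u)$ is invertible and $\|D\mathcal F(u)^{-1}\|\le\kappa$. If $u_0$ is close enough to $u_\tau$ in $\mathcal U$, the iterates (4.1) converge to $u_\tau$ $q$-superlinearly in $\mathcal U$.*

*Proof.* The linear operator $Q=DP_U(w(u))$ on $\mathcal U$ is monotone and nonexpansive. By Lemma 2.2, $M=\mathrm{id}+\tau L^*QL$ is invertible with $\|M^{-1}\|\le1$. Multiplying out on either side verifies that

$$
(\mathrm{id}+\tau QLL^*)^{-1}=\mathrm{id}-\tau QLM^{-1}L^*,
$$

which gives the bound $\kappa$.

Put $e_k=u_k-u_\tau$ and $h_k=w(u_k)-w_\tau=-\tau LL^*e_k$. From (4.1) and $\mathcal F(u_\tau)=0$ we obtain

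$$
D\mathcal F(u_k)e_{k+1}=D\mathcal F(u_k)e_k-\mathcal F(u_k)+\mathcal F(u_\tau)=\rho(w_\tau,h_k).
$$

The operator $LL^*$ is bounded from $\mathcal U$ to $C(\bar I;E)$. By Lemma 4.1, for each $\beta>0$ there is therefore $r>0$ such that $\|e_k\|_{\mathcal U}\le r$ implies $\|e_{k+1}\|_{\mathcal U}\le\beta\|e_k\|_{\mathcal U}$. The choice $\beta=\frac12$ gives local convergence. Since $\beta$ is arbitrary, the convergence is superlinear. □

Proposition 4.5 of [5] states the bound $1$ for $\|D\mathcal F(u)^{-1}\|$. We do not claim that constant, since any uniform bound suffices for the convergence theorem.

## 5 Concluding remarks

In the proof of Theorem 3.1, hypothesis (H) enters only in Step 3. The control and the adjoint state are therefore Bouligand differentiable, in the same spaces, already for $\mathbf y_0\in\mathbf Y^1$. All results above concern a fixed $\varepsilon>0$. The limit $\varepsilon\to0^+$, the behavior of $\mathcal V$ for large $\tau$, and the numerical realization are treated in [5, 6] and have not been revisited.
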